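# Exact Uniform Error of Nonparametric Regression under Cluster Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clusters grow, the asymptotic variance of a kernel regression estimator has an individual term and a within-cluster term. This paper asks whether the uniform error depends only on their sum. With cluster-level regressors, it does not. Under general within-cluster dependence and heterogeneous cluster sizes, we find the exact limit of the uniform error of the local linear estimator. The limit changes form when the within-cluster share of the variance exceeds the cluster-level share of the dimension. For Gaussian random effects and Hölder smoothness at most one, we then find the exact minimax constant over all estimators and construct estimators that attain it. This constant also has two regimes, separated by a unique threshold. Beyond the threshold, the optimal kernel is the one designed for a weaker within-cluster correlation than the true one. Under a uniform design, another kernel then has smaller worst-case bias and smaller variance at every point, yet a strictly larger worst-case uniform error.

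## 1. Introduction

With independent data, the uniform error of a kernel estimator can be read from its pointwise behavior. For a bandwidth $h$ and $d$ regressors, the largest error is, to first order, the bias plus $\sqrt{2d\log(1/h)}$ standard errors. This rule gives the leading term of the critical value of a uniform confidence band. Minimizing it over kernels gives the exact minimax risk in the supremum norm.

Shimizu (2025) studies kernel regression with growing, heterogeneous clusters. He allows $p$ regressors that vary across individuals and $q$ regressors that are shared within a cluster, where $d=p+q$. He shows that the asymptotic variance is $V_1(x)+V_2(x)$, where $V_1$ is the usual term and $V_2$ comes from within-cluster covariance. It is natural to expect the rule above to survive once $V_2$ is included in the standard error. We determine when it does and what replaces it otherwise.

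Let $\rho$ be the smallest value of $V_2/(V_1+V_2)$ on the region of interest. We show that the largest absolute $t$-statistic of the local linear estimator, divided by $\sqrt{2\log(1/h)}$, converges to

$$
\gamma(\rho)=\begin{cases}\sqrt d, & \rho\le q/d,\\ \sqrt{p(1-\rho)}+\sqrt{q\rho}, & \rho>q/d.\end{cases}\tag{1}
$$

The second value is strictly below $\sqrt d$. The reason is that the individual noise has about $h^{-d}$ independent values, while the cluster noise has only about $h^{-q}$. When $\rho>q/d$, the usual rule requires a cluster shock larger than any that occurs in the sample.

Our main result shows that this transition is a property of the estimation problem itself. In the Gaussian random effects model, we find the exact asymptotic minimax uniform error over all estimators. Cluster sizes may be unequal, and regressors may be dependent within clusters. Below a threshold, the minimax constant is the one predicted by the rule for independent data. Above it, the constant is strictly smaller, and attaining it with our estimator requires a kernel that is inefficient at every single point.

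### Related literature

Shimizu (2025) proves pointwise normality and a uniform rate, and leaves uniform bands for future work. Noack, Olma and Rothe (2026) study clustered regression discontinuity designs. In functional data analysis, Jiang and Wang (2010) and Liebl (2019) obtain pointwise limits with a subject-level covariate. Without such a covariate, Li and Hsing (2010) and Zhang and Wang (2016) derive uniform rates, Berger, Hermann and Holzmann (2024) derive minimax uniform rates, and Cai and Hu (2024) construct simultaneous bands. The phase transitions in that literature compare orders of magnitude. Ours occurs inside the regime where both variance terms have the same order. We know of no earlier exact uniform constant in this regime.

For independent data, exact limits of maximal deviations go back to Bickel and Rosenblatt (1973); see Einmahl and Mason (2000) for regression. Exact minimax constants are due to Korostelev (1993) and Donoho (1994), with extensions to several dimensions by Bertin (2004) and to random design by Gaïffas (2007). We build on Korostelev's random-sign prior and on Donoho's duality between kernels and least favorable functions.

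The function (1) is known in statistical physics. It is the ground state energy of the two-level generalized random energy model of Derrida (1985); see Capocaccia, Cassandro and Picco (1987) and Bovier and Kurkova (2004). Our Lemma 3 adapts the counting argument from that literature. Zavatone-Veth and Pehlevan (2024) relate kernel smoothing to the one-level model in a different, high-dimensional limit. Heiny, Jiang, Pham and Qi (2026) study Gaussian maxima with a two-way correlation structure. Finally, our estimator removes cluster effects using residuals of cluster members, as in Wang (2003). Its pilot averages a differenced regression, as in Qian and Wang (2012).

Section 2 describes the sampling model, and Section 3 treats the local linear estimator. Section 4 introduces a cluster-adjusted estimator, Section 5 optimizes its kernel, and Section 6 proves that it cannot be improved. Section 7 concludes. Proofs are in the Appendix.

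## 2. Cluster sampling

We observe $(Y_{gj},X_{gj})$ for $g=1,\dots,G$ and $j=1,\dots,n_g$. The cluster sizes are deterministic, and $n=\sum_g n_g$. We write $X_{gj}=(U_{gj},Z_g)\in[0,1]^p\times[0,1]^q$ with $p,q\ge1$, and $x=(u,z)$ for a generic point. With $\mathbf X_g=(X_{g1},\dots,X_{gn_g})$, the model is $Y_{gj}=m(X_{gj})+e_{gj}$, where, for $j\ne l$,

$$
\mathbb E[e_{gj}\mid\mathbf X_g]=0,\qquad \mathbb E[e_{gj}^2\mid\mathbf X_g]=\sigma^2(X_{gj}),\qquad \mathbb E[e_{gj}e_{gl}\mid\mathbf X_g]=\sigma(U_{gj},U_{gl};Z_g).\tag{2}
$$

The letters $c$ and $C$ denote positive constants that may change between lines.

**Assumption 1.** There is an integer $s\ge4$ for which the following hold.

1. Clusters are independent, (2) holds, and $\mathbb E[|e_{gj}|^s\mid\mathbf X_g]\le C$. The functions $\sigma^2(\cdot)>0$ and $\sigma(\cdot,\cdot;\cdot)$ are continuous and do not depend on $n$.
2. For each $k\le s$ and distinct $j_1,\dots,j_k$, the vector $(U_{gj_1},\dots,U_{gj_k},Z_g)$ has a bounded density $f_k$ that does not depend on $n$, $g$ or the indices. On the closed unit cubes, $f=f_1$ is continuous and positive, and $f_2$ is continuous.

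**Assumption 2.** We have $(\max_g n_g)h^p=O(1)$. Also, $n^{-c_1}\le h\le n^{-c_2}$ for large $n$, where $0<c_2\le c_1<(1-2/s)/d$.

Errors are measured on a closed rectangle $\mathcal X\subset(0,1)^d$ with nonempty interior. We write $\|\phi\|_{\mathcal X}=\sup_{\mathcal X}|\phi|$, let $f_Z$ be the density of $Z_g$, and put

$$
L=\log(1/h),\qquad a_n=\sqrt{2L/(nh^d)}.
$$

*Remark 1.* Model (2) is that of Shimizu (2025). His uniform rate requires $(\max_g n_g)^2\log n=O(n^{1-2/s}h^d)$. Assumption 2 has no factor $(\max_g n_g)^2$. In exchange, we use compact support, moments conditional on $\mathbf X_g$, and bounded densities up to order $s$.

## 3. Uniform convergence

**Definition 1.** A *kernel* is a compactly supported, Hölder continuous probability density $K$ on $\mathbb R^d$. For any integrable $K$, we write $\bar K(z)=\int K(u,z)\,du$.

All our limits involve the function

$$
\Gamma(v_1,v_2)=\max_{0\le t\le q}\left\{\sqrt{(d-t)v_1}+\sqrt{tv_2}\right\}
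=\begin{cases}\sqrt{d(v_1+v_2)}, & pv_2\le qv_1,\\ \sqrt{pv_1}+\sqrt{qv_2}, & pv_2>qv_1.\end{cases}\tag{3}
$$

The second equality holds because the expression in braces is concave in $t$, with unconstrained maximizer $dv_2/(v_1+v_2)$.

**Assumption 3.** $h^p\,n^{-1}\sum_g n_g^2\to\lambda\in(0,\infty)$.

We begin with the generic average

$$
\hat\psi_K(x)=\frac1{nh^d}\sum_{g,j}K\Big(\frac{X_{gj}-x}{h}\Big)e_{gj},
$$

and write $\Psi(u,u';z)=\sigma(u,u';z)f_2(u,u';z)$.

**Theorem 1 (Exact limit for kernel averages).** *Suppose that Assumptions 1–3 hold. Let $K\not\equiv0$ be compactly supported and Hölder continuous, of any sign. Then*

$$
a_n^{-1}\sup_{x\in\mathcal X}\hat\psi_K(x)\overset{P}{\to}\max_{x\in\mathcal X}\Gamma\big(\sigma^2(x)f(x)\|K\|_2^2,\ \lambda\Psi(u,u;z)\|\bar K\|_2^2\big).
$$

Let $\hat m_{\rm LL}$ be the local linear estimator with a kernel satisfying $K(-y)=K(y)$. Its bias and variance constants are

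$$
B(x)=\frac12\int y^\top\nabla^2m(x)y\,K(y)\,dy,\qquad V_1(x)=\frac{\sigma^2(x)\|K\|_2^2}{f(x)},\qquad V_2(x)=\frac{\lambda\Psi(u,u;z)\|\bar K\|_2^2}{f(x)^2}.
$$

For product kernels, these are the constants in Shimizu (2025).

**Theorem 2 (Exact uniform error of the local linear estimator).** *Suppose that Assumptions 1–3 hold, $m$ is twice continuously differentiable, and $h^2/a_n\to\chi\in[0,\infty)$. For every continuous weight function $\varpi>0$,*

$$
a_n^{-1}\|\varpi(\hat m_{\rm LL}-m)\|_{\mathcal X}\overset{P}{\to}\max_{x\in\mathcal X}\varpi(x)\big\{\chi|B(x)|+\Gamma(V_1(x),V_2(x))\big\}.
$$

*In particular, if $\chi=0$ and $\rho=\min_{\mathcal X}V_2/(V_1+V_2)$, then*

$$
\frac1{\sqrt{2L}}\sup_{x\in\mathcal X}\frac{\sqrt{nh^d}\,|\hat m_{\rm LL}(x)-m(x)|}{\sqrt{V_1(x)+V_2(x)}}\overset{P}{\to}\gamma(\rho).
$$

Consider a band based on the cluster-robust standard error, with limiting coverage strictly between zero and one. Its critical value must be asymptotic to $\gamma(\rho)\sqrt{2L}$. When $\rho>q/d$, the usual value $\sqrt{2dL}$ is too large by a constant factor, which tends to $\sqrt{d/q}$ as $\rho\to1$.

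*Remark 2.* Take $p=q=1$, independent uniform regressors, and the product Epanechnikov kernel on $[-1,1]^2$. Let the errors be homoskedastic with within-cluster correlation $\rho_e$. Then $V_2/V_1=\lambda\rho_e/0.6$, so the transition occurs at $\lambda\rho_e=0.6$.

## 4. A cluster-adjusted estimator

We now ask how small the uniform error can be made. Fix $\beta\in(0,1]$ and arbitrary norms on $\mathbb R^p$ and $\mathbb R^q$. Define

$$
\omega(u,z)=\|u\|^\beta+\|z\|^\beta,\qquad \mathcal H=\{m:|m(x)-m(x')|\le\omega(x-x')\text{ on }[0,1]^d\}.
$$

The Hölder constants are absorbed into the norms.

**Assumption 4.**

1. $e_{gj}=c_g+\varepsilon_{gj}$, where $c_g\sim N(0,\sigma_c^2)$ and $\varepsilon_{gj}\sim N(0,\sigma_\varepsilon^2)$ are independent of one another and of the regressors. Both variances are positive.
2. Assumption 1 holds with $s>2+d/\beta$, and $f_2$ is positive.
3. The bandwidth solves $nh^{2\beta+d}=2\log(1/h)$, and $(\max_g n_g)h^p=O(1)$.
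4. With $w_g=(\sigma_c^2+\sigma_\varepsilon^2/n_g)^{-1}$ and $W=\sum_g w_g$, we have $nh^p/W\to\mu\in(0,\infty)$.

This assumption implies Assumption 2, and it gives

$$
a_n=h^\beta\sim\Big(\frac{2\log n}{(2\beta+d)n}\Big)^{\beta/(2\beta+d)}.
$$

Multiplying $h$ by a constant is equivalent to rescaling $K$, so its definition is only a normalization. Bounded and growing clusters may both be present. For equal cluster sizes, $\mu=\lambda\sigma_c^2$.

The estimator has two steps. First, let $h'=1/\lceil(\log n)/h\rceil$. Partition $[0,1]^p$ into $M$ cubes $\mathcal U_i$ and $[0,1]^q$ into cubes $\mathcal Z_k$, all of side $h'$. Let $\mathcal P_{kii'}$ be the set of triples $(g,j,l)$ with $j\ne l$, $Z_g\in\mathcal Z_k$, $U_{gj}\in\mathcal U_i$ and $U_{gl}\in\mathcal U_{i'}$. With the convention $0/0=0$, define the pilot

$$
\tilde m(x)=\frac1M\sum_{i'=1}^M\frac1{|\mathcal P_{kii'}|}\sum_{(g,j,l)\in\mathcal P_{kii'}}(Y_{gj}-Y_{gl}),\qquad x\in\mathcal U_i\times\mathcal Z_k.
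$$

The cluster effects cancel in these differences. Put $\hat c_g=n_g^{-1}\sum_j\{Y_{gj}-\tilde m(X_{gj})\}$.

Second, for a kernel $K$, define weights

$$
\pi_{gj}(x)\propto K\Big(\frac{X_{gj}-x}h\Big),\qquad \nu_g(z)\propto w_g\bar K\Big(\frac{Z_g-z}h\Big),
$$

each normalized to sum to one. The estimator is

$$
\hat m_K(x)=\sum_{g,j}\pi_{gj}(x)(Y_{gj}-\hat c_g)+\sum_g\nu_g(z)\hat c_g.\tag{4}
$$

To describe its error, let $\alpha_1(x)=\sigma_\varepsilon^2/f(x)$ and $\alpha_2(x)=\mu/f_Z(z)$. Define

$$
V_x(K)=\alpha_1(x)\|K\|_2^2+\alpha_2(x)\|\bar K\|_2^2,\qquad R_x(K)=\int\omega K+\Gamma\big(\alpha_1(x)\|K\|_2^2,\ \alpha_2(x)\|\bar K\|_2^2\big).
$$

**Theorem 3 (Worst-case uniform error).** *Suppose that Assumption 4 holds, and let $K$ be a kernel.*

1. *Uniformly on $\mathcal X$, the worst-case conditional bias of $\hat m_K(x)$ over $\mathcal H$ is $a_n\{\int\omega K+o_P(1)\}$. Its conditional variance is $\{V_x(K)+o_P(1)\}/(nh^d)$.*
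2. *For a constant $A$,*

$$
\lim_{n\to\infty}\sup_{m\in\mathcal H}\mathbb P\big(\|\hat m_K-m\|_{\mathcal X}>Aa_n\big)=\begin{cases}0,&A>\max_{\mathcal X}R_x(K),\\1,&A<\max_{\mathcal X}R_x(K).\end{cases}
$$

## 5. Kernel selection

Fix $x$ and drop it from the notation. For $r,\kappa>0$, let $(\xi,b)$ solve

$$
\xi(u,z)=\{r-\omega(u,z)-b(z)\}_+,\qquad b(z)=\kappa\int\xi(u,z)\,du,\tag{5}
$$

and put $K_{r,\kappa}=\xi/\int\xi$. The solution is explicit. Let $c_\omega=\int(1-\|u\|^\beta)_+du$, and let $\varphi_\kappa(y)\ge0$ be the root of $\varphi+\kappa c_\omega\varphi^{1+p/\beta}=y$. With $y=(r-\|z\|^\beta)_+$,

$$
\xi(u,z)=\{\varphi_\kappa(y)-\|u\|^\beta\}_+,\qquad b(z)=y-\varphi_\kappa(y)=\kappa c_\omega\varphi_\kappa(y)^{1+p/\beta}.\tag{6}
$$

The parameter $r$ sets the scale of the kernel. The parameter $\kappa$ is a working ratio of cluster variance to individual variance, and the true ratio is $\kappa_0=\alpha_2/\alpha_1$. As the proof of the next theorem shows, the kernels $K_{r,\kappa_0}$ minimize variance for a given worst-case bias. The limit $\kappa\to0$ gives the optimal kernel for independent data.

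Let $r_0$ solve $\|\xi\|_2^2/\alpha_1+\|b\|_2^2/\alpha_2=d$ at $\kappa=\kappa_0$.

**Theorem 4 (Optimal kernel).** *We have*

$$
r_0=\min_K\Big\{\int\omega K+\sqrt{d\,V(K)}\Big\}.\tag{7}
$$

*The criterion $R$ has a unique minimizer among kernels. It has the form $K_{r,\kappa}$, and $\min_KR(K)=r$. There is a constant $\kappa^*\in(0,\infty)$, depending only on $p$, $q$, $\beta$ and the norms, with the following properties.*

1. *If $\kappa_0\alpha_1^{p/(2\beta+d)}\le\kappa^*$, then $(r,\kappa)=(r_0,\kappa_0)$.*
2. *Otherwise, $(r,\kappa)$ is the solution of $\|\xi\|_2^2=p\alpha_1$ and $\|b\|_2^2=q\alpha_2$. It satisfies $\kappa<\kappa_0$ and $r<r_0$. Moreover, some kernel $K'$ has both $\int\omega K'<\int\omega K_{r,\kappa}$ and $V(K')<V(K_{r,\kappa})$.*

By (7), $r_0$ is the constant that the rule for independent data would predict.

*Remark 3.* Let $p=q=\beta=\alpha_1=1$, with absolute values as norms. Write $\varphi_0=\varphi_\kappa(r)$ and $\vartheta=\kappa\varphi_0$. Integrating (6) gives

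$$
r=\varphi_0(1+\vartheta),\qquad \|\xi\|_2^2=\frac{\varphi_0^4(5+8\vartheta)}{15},\qquad \|b\|_2^2=\frac{2\varphi_0^3\vartheta^2(3+5\vartheta)}{15}.
$$

The threshold is at $\vartheta=(1+\sqrt{51})/10$, which gives $\kappa^*\approx0.762$. When the true ratio is $\kappa_0\approx13.17$, the optimal working ratio is only $\kappa\approx3.54$. The resulting constant is $r\approx3.39$, compared with $r_0\approx3.67$.

## 6. Minimax uniform error

Define

$$
C^*=\sup_{x\in\mathcal X}\min_KR_x(K),
$$

where the inner minimum is given by Theorem 4.

**Theorem 5 (Exact minimax constant).** *Suppose that Assumption 4 holds. With the infimum taken over all estimators,*

$$
\lim_{n\to\infty}\ \inf_{\hat m}\ \sup_{m\in\mathcal H}\mathbb P\big(\|\hat m-m\|_{\mathcal X}>Aa_n\big)=\begin{cases}0,&A>C^*,\\1,&A<C^*.\end{cases}
$$

*For each $A>C^*$, the limit zero is attained by (4), with the kernel chosen separately on finitely many parts of $\mathcal X$. If $f$ is uniform, the single kernel of Theorem 4 attains it for every $A>C^*$.*

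The constant depends on the cluster sizes only through $\mu$. It does not depend on $f_2$, although the error of the local linear estimator does. The theorem also identifies $C^*a_n$ as the asymptotically smallest half-width of a fixed-width confidence band that is honest over $\mathcal H$.

Suppose that $f$ is uniform and case 2 of Theorem 4 applies. Then $\hat m_{K'}$ has smaller worst-case bias and smaller variance than the minimax estimator at every point of $\mathcal X$. By Theorem 3 and the uniqueness of the optimal kernel, its worst-case uniform error is nevertheless strictly larger.

*Remark 4.* The lower bound needs both $b+\xi$ and $b-\xi$ to satisfy the smoothness constraint. This follows from the monotonicity in (6) and the additive form of $\omega$. We do not obtain the minimax constant for smoother classes.

## 7. Conclusion

Under cluster sampling with cluster-level regressors, pointwise bias and variance do not determine the uniform error. One also needs to know how the variance divides between individuals and clusters. We have found the resulting constant for the local linear estimator under general dependence, and the minimax constant under Gaussian random effects.

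These are first-order results on a logarithmic scale. Critical values with a prescribed coverage level require a limit distribution or a bootstrap. The minimax estimator also treats the smoothness class, the variance components and the design density as known. Adaptation to these quantities is left open.

## Appendix A. Proofs for main results

We first state four lemmas. Lemmas 1–3 are proved in Appendix B. Let $N_g(Q)$ be the number of regressors of cluster $g$ in a set $Q$. For a collection $J$ of clusters, put $N_J=\sum_{g\in J}N_g$ and $n_J=\sum_{g\in J}n_g$. For $\Delta>0$, let $\mathcal L_\Delta=\mathcal X\cap\Delta h\mathbb Z^d$.

**Lemma 1.** *Suppose that Assumption 1 holds, $n_J\le Ch^{-p}$, and $Q$ is a cube of side at most $Ch$. Then $\mathbb EN_J(Q)^k\le Cn_Jh^d$ for $k=1,\dots,s$.*

**Lemma 2.** *Let $\phi$ range over a uniformly bounded, equicontinuous family with a common compact support. Under Assumptions 1 and 2,*

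(a) *$(nh^d)^{-1}\sum_{g,j}\phi((X_{gj}-x)/h)=f(x)\int\phi+o_P(1)$, uniformly in $\phi$ and $x\in\mathcal X$.*

*Under Assumption 4, the following also hold.*

(b) *For such a family on $\mathbb R^q$, $(Wh^q)^{-1}\sum_gw_g\phi((Z_g-z)/h)=f_Z(z)\int\phi+o_P(1)$, uniformly.*

(c) *$\Lambda_n:=\sup_Q(nh^d)^{-1}\sum_gN_g(Q)^2/n_g=O_P(n^{-c})$, where $Q$ ranges over cubes of side at most $Ch$.*

(d) *$\min_{k,i,i'}|\mathcal P_{kii'}|\ge c\,nh^d(\log n)^{-d-p}$ with probability tending to one.*

**Lemma 3.** *Let $\mathbb A$ and $\mathbb B$ be independent centered Gaussian fields on $\mathcal X$, depending on $h\to0$. Suppose that, uniformly and for continuous $F_1,F_2$,*

$$
\begin{aligned}
\operatorname{Cov}(\mathbb A(x),\mathbb A(x'))&=F_1(x)\int K(y)K\Big(y+\frac{x-x'}h\Big)dy+o(1),\\
\operatorname{Cov}(\mathbb B(x),\mathbb B(x'))&=F_2(u,u';z)\int\bar K(y)\bar K\Big(y+\frac{z-z'}h\Big)dy+o(1),
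\end{aligned}
$$

*where $K$ is as in Theorem 1. Suppose that the first covariance vanishes when $|x-x'|_\infty>\Delta_0h$, and the second when $|z-z'|_\infty>\Delta_0h$. Put*

$$
\Gamma^*=\max_{\mathcal X}\Gamma\big(F_1(x)\|K\|_2^2,\ F_2(u,u;z)\|\bar K\|_2^2\big).
$$

*If $\mathcal L_\Delta\subset\mathcal G\subset\mathcal X$ for a fixed $\Delta>\Delta_0$, and $\log|\mathcal G|=O(L)$, then $\max_{\mathcal G}(\mathbb A+\mathbb B)/\sqrt{2L}\overset P\to\Gamma^*$.*

**Lemma 4** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1). *Let $\zeta_1,\dots,\zeta_{n'}$ be independent centered vectors in $\mathbb R^N$, with $n'\ge4$ and $N\ge3$, and let $B_n\ge1$. Suppose that, for all $i,j$ and $k=1,2$,*

$$
\frac1{n'}\sum_i\mathbb E\zeta_{ij}^2\ge c,\qquad \frac1{n'}\sum_i\mathbb E|\zeta_{ij}|^{2+k}\le B_n^k,\qquad \mathbb E\max_j|\zeta_{ij}|^s\le2B_n^s.
$$

*Then, on every hyperrectangle, the law of $n'^{-1/2}\sum_i\zeta_i$ and the centered Gaussian law with the same covariance differ by at most*

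$$
C\left\{\Big(\frac{B_n^2\log^7(Nn')}{n'}\Big)^{1/6}+\Big(\frac{B_n^2\log^3(Nn')}{n'^{\,1-2/s}}\Big)^{1/3}\right\},
$$

*where $C$ depends only on $c$ and $s$.*

We use two elementary facts throughout. First, each noise field below is a linear combination of errors whose coefficients are Hölder continuous in $x$, with constants polynomial in $n$. Up to $o_P(a_n)$, its supremum therefore equals its maximum over a grid $\mathcal G\supset\mathcal L_\Delta$ with polynomially many points. Second, for $e^{O(L)}$ centered Gaussian variables with variances at most $v$, a union bound shows that

$$
\text{the largest absolute value is at most }C\sqrt{vL}\text{ with probability tending to one.}\tag{8}
$$

Assumption 2 gives $L\asymp\log n$, so (8) applies on $\mathcal G$.

### A.1. Proof for Theorem 1

**Step 1: Covariance.** Let $\lambda_n=h^pn^{-1}\sum_gn_g(n_g-1)$, so that $\lambda_n\to\lambda$. Write $K_x=K((\cdot-x)/h)$. By (2), the covariance function of $\sqrt{nh^d}\hat\psi_K$ is $C_1+C_2$, where

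$$
\begin{aligned}
C_1(x,x')&=h^{-d}\int K_xK_{x'}\,\sigma^2f,\\
C_2(x,x')&=\lambda_nh^{-d-p}\int K_x(u_1,y)K_{x'}(u_2,y)\Psi(u_1,u_2;y)\,du_1du_2dy.
\end{aligned}
$$

Clearly $C_1$ is positive semidefinite. For any fixed bounded $\phi$,

$$
0\le\mathbb E\Big(\sum_j\phi(X_{gj})e_{gj}\Big)^2=n_g\int\phi^2\sigma^2f+n_g(n_g-1)\int\phi(u_1,y)\phi(u_2,y)\Psi(u_1,u_2;y).
$$

Since $\lambda>0$, this holds for arbitrarily large $n_g$. The last integral is therefore nonnegative, and $C_2$ is also positive semidefinite.

Let $\mathbb A$ and $\mathbb B$ be independent centered Gaussian fields with covariances $C_1$ and $C_2$. A change of variables and uniform continuity show that they satisfy Lemma 3 with $F_1=\sigma^2f$ and $F_2=\lambda\Psi$.

**Step 2: Gaussian approximation.** Merge the clusters into $n'\asymp nh^p$ blocks $J$ with $h^{-p}\le n_J\le Ch^{-p}$. Put

$$
\zeta_J(x)=\sqrt{\frac{n'}{nh^d}}\sum_{g\in J}\sum_jK_x(X_{gj})e_{gj}.
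$$

The prefactor has order $h^{-q/2}$. For a cube $Q$ of side at most $Ch$ and $k\le s$, the conditional Minkowski inequality and Lemma 1 give

$$
\mathbb E\Big(\sum_{g\in J}\sum_j\mathbf 1\{X_{gj}\in Q\}|e_{gj}|\Big)^k\le C\,\mathbb EN_J(Q)^k\le Ch^q.
$$

Hence $\mathbb E|\zeta_J(x)|^{2+k}\le Ch^{-qk/2}$ for $k=1,2$. The support of every $K_x$ lies in one of $O(h^{-d})$ fixed cubes of this size, so $\mathbb E\sup_x|\zeta_J(x)|^s\le Ch^{-qs/2-p}$. The average variance is bounded away from zero by Step 1.

Lemma 4 thus applies on $\mathcal G$ with $B_n=Ch^{-q/2-p/s}$. Its bound tends to zero, because

$$
B_n^2/n'^{\,1-2/s}\asymp(n^{1-2/s}h^d)^{-1}\le n^{-c}.
$$

The distribution functions of $\max_{\mathcal G}\sqrt{nh^d}\hat\psi_K$ and $\max_{\mathcal G}(\mathbb A+\mathbb B)$ therefore differ by $o(1)$ uniformly. Lemma 3 completes the proof. ∎

### A.2. Proof for Theorem 2

Use the rescaled regressors $y_{gj}=(X_{gj}-x)/h$. By Lemma 2(a), the local linear design matrix divided by $nh^d$ converges uniformly to the invertible matrix $f(x)\operatorname{diag}(1,\int yy^\top K)$. A Taylor expansion and Lemma 2(a) then give the conditional bias $h^2\{B(x)+o_P(1)\}$.

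Theorem 1, applied to $\pm K$ and to $\pm y_iK(y)$, shows that all the noise averages are uniformly $O_P(a_n)$. Consequently,

$$
\hat m_{\rm LL}(x)-m(x)=h^2B(x)+\hat\psi_K(x)/f(x)+o_P(a_n)
$$

uniformly on $\mathcal X$.

Cover $\mathcal X$ by finitely many subrectangles on which $\varpi$, $B$, $f$ and $\Gamma(V_1,V_2)$ each vary by at most $\delta$. Apply Theorem 1 to $K$ and $-K$ on each of them, and let $\delta\to0$. This proves the first claim. For the second, take $\varpi=(V_1+V_2)^{-1/2}$ and note that $\gamma(\rho)=\Gamma(1-\rho,\rho)$ is nonincreasing. ∎

### A.3. Proof for Theorem 3

There are events of probability tending to one, determined by the regressors, on which the uses of Lemma 2 below hold with deterministic error bounds. We condition on regressors in these events. All remainders are uniform in $x\in\mathcal X$ and $m\in\mathcal H$.

Let $\bar e_g$ and $\bar\varepsilon_g$ denote cluster means, and put $\pi_g=\sum_j\pi_{gj}$. From (4),

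$$
\begin{aligned}
\hat m_K(x)-m(x)={}&\sum_{g,j}\pi_{gj}\{m(X_{gj})-m(x)\}+\sum_{g,j}\pi_{gj}(\varepsilon_{gj}-\bar\varepsilon_g)\\
&+\sum_g\nu_g\bar e_g+\sum_g(\nu_g-\pi_g)(\hat c_g-\bar e_g).
\end{aligned}\tag{9}
$$

Let $Q_x$ be a cube of side $Ch$ containing the support of $K_x$. Since $w_g\le\sigma_c^{-2}$ and $Wh^q\asymp nh^d$, Lemma 2(a,b) gives

$$
\nu_g\le C/(nh^d),\qquad \pi_g\le CN_g(Q_x)/(nh^d).\tag{10}
$$

**Step 1: The last term of (9) is negligible.** Let $\bar m(z)=\int_{[0,1]^p}m(u,z)\,du$. On $\mathcal U_i\times\mathcal Z_k$, the Hölder condition gives

$$
\tilde m(x)=m(x)-\bar m(z)+O(h'^\beta)+\tilde\varepsilon_{ki}.
$$

Here $\tilde\varepsilon_{ki}$ is the pilot computed from the $\varepsilon_{gj}$, and the $O(h'^\beta)$ term does not depend on the errors. Since $\sum_g(\nu_g-\pi_g)=0$, the last term of (9) equals

$$
\sum_g(\nu_g-\pi_g)\{\bar m(Z_g)-\bar m(z)\}+O(h'^\beta)-\sum_{k,i}D_{ki}\tilde\varepsilon_{ki},\tag{11}
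$$

where $D_{ki}=\sum_g(\nu_g-\pi_g)N_g(\mathcal U_i\times\mathcal Z_k)/n_g$.

The functions $\phi(y)=h^{-\beta}\{\bar m(z+hy)-\bar m(z)\}$ vanish at zero and are uniformly Hölder continuous. By Lemma 2(a,b), both the $\nu$-average and the $\pi$-average of $\phi((Z_g-z)/h)$ equal $\int\bar K\phi+o(1)$. The first term of (11) is therefore $o(h^\beta)$. So is the second, because $h'=o(h)$.

For the third term, $\sum|D_{ki}|\le2$. The bounds (10), together with $N_g\le N_g^2$ and the Cauchy–Schwarz inequality, give $\max|D_{ki}|\le C\Lambda_n$. View $\sum D_{ki}\tilde\varepsilon_{ki}$ as a linear combination of the $\varepsilon_{gj}$. The absolute coefficients sum to at most 4. Each observation enters fewer than $2n_g$ ordered pairs, and $n_g\le CM$. By Lemma 2(d), each absolute coefficient is thus at most

$$
\frac{2n_g\max|D_{ki}|}{M\min|\mathcal P_{kii'}|}\le\frac{C\Lambda_n(\log n)^{d+p}}{nh^d}.
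$$

By Lemma 2(c), the variance of this term is $o(1/(nh^d))$. By (8), its supremum is $o_P(a_n)$.

**Step 2: The two noise terms.** Let $\bar\varepsilon'_g$ be independent copies of $\bar\varepsilon_g$. The variables $\varepsilon^*_{gj}=\varepsilon_{gj}-\bar\varepsilon_g+\bar\varepsilon'_g$ are i.i.d. $N(0,\sigma_\varepsilon^2)$ and independent of all the $\bar e_g$. Replacing $\varepsilon_{gj}-\bar\varepsilon_g$ by $\varepsilon^*_{gj}$ in (9) adds a Gaussian term with variance

$$
\sigma_\varepsilon^2\sum_g\pi_g^2/n_g\le C\Lambda_n/(nh^d),
$$

which is again negligible. Put

$$
\mathbb A=\sqrt{nh^d}\sum_{g,j}\pi_{gj}\varepsilon^*_{gj},\qquad \mathbb B=\sqrt{nh^d}\sum_g\nu_g\bar e_g.
$$

Note that $\operatorname{Var}\bar e_g=1/w_g$. Lemma 2(a,b), applied to products of translates of $K$ and of $\bar K$, shows that these fields satisfy Lemma 3 with $F_1=\sigma_\varepsilon^2/f$ and $F_2=\mu/f_Z$. This proves the variance formula. By Lemma 3 and symmetry, both the supremum of the absolute noise and the maximum of the noise over $\mathcal L_\Delta$ equal $a_n\{\Gamma^*+o_P(1)\}$.

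**Step 3: Bias.** The first term of (9) is at most

$$
\sum_{g,j}\pi_{gj}\,\omega(X_{gj}-x)=h^\beta\Big\{\int\omega K+o(1)\Big\}
$$

in absolute value, with equality for $m=\omega(\cdot-x)$. This proves the bias formula and the upper bound in part 2.

For the lower bound, take $m_n(x)=\min_{x'\in\mathcal L_\Delta}\omega(x-x')$. It belongs to $\mathcal H$ because $\omega(x-x')$ is a metric. For large $\Delta$, it coincides with $\omega(\cdot-x')$ on the kernel window of each $x'\in\mathcal L_\Delta$. The maximal bias is thus attained at all lattice points simultaneously, and Step 2 gives the result. ∎

### A.4. Proof for Theorem 4

**Step 1: A sufficient condition for optimality.** By (5), $r\le\omega+\xi+b$, with equality wherever $\xi>0$. Thus every kernel satisfies

$$
r\le\int\omega K+\langle K,\xi\rangle+\langle\bar K,b\rangle,\tag{12}
$$

with equality for $K=K_{r,\kappa}$. Suppose that

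$$
\|\xi\|_2^2=(d-t)\alpha_1,\qquad \|b\|_2^2=t\alpha_2,\qquad 0<t\le q,\tag{13}
$$

and that either $\kappa=\kappa_0$, or $\kappa<\kappa_0$ and $t=q$.

Applying the Cauchy–Schwarz inequality to both inner products in (12), and using (3), gives $R(K)\ge r$. Equality is possible only if $K\propto\xi$.

For $K=K_{r,\kappa}$, we have $\bar K=b/(\kappa\int\xi)$, so both applications are equalities. The concave function maximized in (3) has derivative $(\alpha_2/\kappa-\alpha_1)/(2\int\xi)$ at $t$. This derivative is zero in the first case and positive in the second. In both cases $t$ is the maximizer on $[0,q]$, and $R(K_{r,\kappa})=r$.

**Step 2: The true ratio.** For $\kappa=\kappa_0$, a single application of the Cauchy–Schwarz inequality to (12) gives

$$
r\le\int\omega K+\sqrt{V(K)}\,\big(\|\xi\|_2^2/\alpha_1+\|b\|_2^2/\alpha_2\big)^{1/2},\tag{14}
$$

with equality exactly when $K=K_{r,\kappa_0}$. By (6), both $\|\xi\|_2$ and $\|b\|_2$ increase continuously and strictly from 0 to $\infty$ with $r$. Hence $r_0$ is well defined, and (14) proves (7).

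Let $t_0=\|b\|_2^2/\alpha_2$ at $(r_0,\kappa_0)$. If $t_0\le q$, Step 1 shows that $K_{r_0,\kappa_0}$ is the unique minimizer of $R$.

**Step 3: The case $t_0>q$.** Let $r(\kappa)$ solve $\|\xi\|_2^2=p\alpha_1$. For fixed $r$, $\xi$ decreases and $b$ increases with $\kappa$. Thus $r(\kappa)$ is continuous and increasing. Along this curve, $\|b\|_2$ is continuous, strictly increasing, and tends to zero as $\kappa\to0$.

Since $d-t_0<p$, we have $r(\kappa_0)>r_0$, and hence $\|b\|_2^2>q\alpha_2$ at $(r(\kappa_0),\kappa_0)$. There is therefore exactly one $\kappa$ with $\|b\|_2^2=q\alpha_2$ on the curve, and $\kappa<\kappa_0$. Step 1 shows that the corresponding kernel is the unique minimizer.

The support of $K_{r,\kappa}$ determines $r$ and $\varphi_\kappa(r)$, and hence $\kappa$. So the minimizer differs from every $K_{r',\kappa_0}$. Uniqueness and (7) now give $r<R(K_{r_0,\kappa_0})\le r_0$.

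The function $r'\mapsto\int\omega K_{r',\kappa_0}$ is continuous and at most $r'$. It also tends to infinity with $r'$. Indeed, $\xi\ge\xi(0)-\omega$ implies $\sup K_{r',\kappa_0}\le C\xi(0)^{-d/\beta}\to0$. Take the smallest $r'$ at which this function equals $\int\omega K_{r,\kappa}$. Inequality (14) at $r'$ is strict for $K_{r,\kappa}$, so $V(K_{r',\kappa_0})<V(K_{r,\kappa})$. Decreasing $r'$ slightly gives the kernel $K'$.

**Step 4: The threshold is unique.** Define

$$
S(r,\kappa)=\frac{\|b\|_2^2}{\kappa\|\xi\|_2^2},\qquad E(r,\kappa)=\|\xi\|_2^2+\frac{\|b\|_2^2}{\kappa}.
$$

Then $S(r_0,\kappa_0)=t_0/(d-t_0)$ and $E(r_0,\kappa_0)=d\alpha_1$. Replacing $(r,\kappa)$ by $(cr,c^{-p/\beta}\kappa)$ replaces $\xi$ and $b$ by $c\xi(c^{-1/\beta}\cdot)$ and $cb(c^{-1/\beta}\cdot)$. Therefore

$$
S(r,\kappa)=S(r\kappa^{\beta/p},1),\qquad \kappa^{(2\beta+d)/p}E(r,\kappa)=E(r\kappa^{\beta/p},1).\tag{15}
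$$

Substitute $y=r-\|z\|^\beta$ in (6). This shows that $S(r,1)$ is a constant multiple of the mean of $\varphi_1(y)^{p/\beta}$ under the density on $(0,r)$ proportional to

$$
\varphi_1(y)^{2+p/\beta}(r-y)^{q/\beta-1}.
$$

Since $q/\beta\ge1$, these distinct densities have monotone likelihood ratios in $r$. As $\varphi_1$ is strictly increasing, so is $S(\cdot,1)$. It tends to zero as $r\to0$. It tends to infinity as $r\to\infty$, because each density gives mass at least $2^{-q/\beta}$ to $(r/2,r)$.

Let $r^*$ solve $S(r^*,1)=q/p$. By (15), $t_0\le q$ if and only if $d\alpha_1\kappa_0^{(2\beta+d)/p}\le E(r^*,1)$. The theorem follows with $\kappa^*=\{E(r^*,1)/d\}^{p/(2\beta+d)}$. ∎

### A.5. Proof for Theorem 5

Let $A>C^*$. For a fixed kernel, $R_x(K)$ is continuous in $x$. By compactness, $\mathcal X$ is covered by finitely many subrectangles, on each of which one kernel satisfies $\max R_x(K)<A$. Theorem 3 on each subrectangle proves the upper bound. If $f$ is uniform, $R_x$ does not depend on $x$, so one kernel suffices.

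For the lower bound, fix $x_0\in\mathcal X$ and $\tau\in(0,1)$. Let $(r,\xi,b,t)$ be the optimal quantities at $x_0$. They satisfy (13) and $\xi(0)+b(0)=r$. It suffices to construct a prior on $\mathcal H$ under which every estimator has error at least $\tau rh^\beta$ with probability tending to one, uniformly over estimators.

**Step 1: The prior.** Let $\mathcal X_0\subset\mathcal X$ be a small rectangle with nonempty interior that contains $x_0$. Write the points of $\mathcal L_\Delta\cap\mathcal X_0$ as $x_{ki}=(u_i,z_k)$. There are $N_1\asymp h^{-q}$ values of $k$ and $N_2\asymp h^{-p}$ values of $i$. For independent uniform signs $\theta_k$ and $\theta_{ki}$, put

$$
m_\theta(x)=\tau h^\beta\Big\{\sum_k\theta_k\,b\Big(\frac{z-z_k}h\Big)+\sum_{k,i}\theta_{ki}\,\xi\Big(\frac{x-x_{ki}}h\Big)\Big\}.
$$

We check that $m_\theta\in\mathcal H$, working in coordinates divided by $h$. Choose $\Delta$ so large that the sets $\{\|u-u_i\|^\beta\le r\}$ are at $\|\cdot\|^\beta$-distance at least $2r$ from one another, and likewise in $z$. The expression in braces is then bounded by $r$ in absolute value.

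It suffices to vary $u$ and $z$ separately. If the two values lie in different sets, the Hölder bound follows from the separation. Otherwise, only a single function $\pm b\pm\xi$ is involved. By (6), it changes by at most $\|u-u'\|^\beta$ when $u$ varies.

When $z$ varies, use that both $\varphi_\kappa(y)$ and $y-\varphi_\kappa(y)$ increase with $y=(r-\|z\|^\beta)_+$. This gives

$$
|b(z)-b(z')|+|\xi(u,z)-\xi(u,z')|\le|y-y'|\le\|z-z'\|^\beta.
$$

Hence $m_\theta\in\mathcal H$ for every choice of signs.

**Step 2: A more informative experiment.** Given the regressors, $Y=H\theta+e$ for a matrix $H$, where $e\sim N(0,\Sigma)$. For a cluster vector with entries $v_j=v^0+\zeta_j$ and any $\eta>0$,

$$
\begin{aligned}
v^\top\Sigma_g^{-1}v&=\sigma_\varepsilon^{-2}\sum_j(v_j-\bar v)^2+w_g\bar v^2\\
&\le(1+\eta)w_g(v^0)^2+\Big\{\sigma_\varepsilon^{-2}+(1+\eta^{-1})\frac{w_g}{n_g}\Big\}\sum_j\zeta_j^2.
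\end{aligned}
$$

Apply this for arbitrary real $\theta$, with $v^0$ the $b$-part and $\zeta_j$ the $\xi$-part of $m_\theta$. The translates of $b$ have disjoint supports, and so do the translates of $\xi$. The bound is therefore a diagonal quadratic form in $\theta$.

By Lemma 2(a–c) and $nh^{2\beta+d}=2L$, its coefficients on $\theta_k^2$ and $\theta_{ki}^2$ are, uniformly,

$$
2L\tau^2\Big\{\frac{(1+\eta)\|b\|_2^2}{\alpha_2(x_{ki})}+o_P(1)\Big\}\qquad\text{and}\qquad 2L\tau^2\Big\{\frac{\|\xi\|_2^2}{\alpha_1(x_{ki})}+o_P(1)\Big\}.
$$

Take $\eta$ and $\mathcal X_0$ small. By (13) and $\tau^2<\tau$, with probability tending to one these coefficients are at most

$$
I_1=2\tau tL\qquad\text{and}\qquad I_2=2\tau(d-t)L.
$$

On this event, $H^\top\Sigma^{-1}H\preceq\mathcal D$, where $\mathcal D$ is diagonal with entries $I_1$ and $I_2$. Equivalently, $H\mathcal D^{-1}H^\top\preceq\Sigma$. We can thus generate $Y$ from $T\sim N(\theta,\mathcal D^{-1})$ by adding independent $N(0,\Sigma-H\mathcal D^{-1}H^\top)$ noise to $HT$. It remains to treat randomized estimators based on $T$.

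**Step 3: Ambiguous signs.** Given $T$, the signs are independent. Call a coordinate with precision $I$ *ambiguous* if its observation has absolute value at most $1/I$. Each value of its sign then has posterior probability at least $(1+e^2)^{-1}$. For $I\asymp L$, a coordinate is ambiguous with probability $e^{-I/2+o(L)}$.

Call $k$ *good* if $T_k$ and at least one $T_{ki}$ are ambiguous. The number $N$ of good indices is binomial, with mean at least

$$
c\,N_1e^{-\tau tL+o(L)}\min\{1,N_2e^{-\tau(d-t)L+o(L)}\}=\exp\big[L\min\{q-\tau t,\ (1-\tau)d\}+o(L)\big].
$$

Since $t\le q$ and $\tau<1$, we have $N\to\infty$ in probability.

For each good $k$, select the first ambiguous $i$. Suppose that $\theta_k$ and $\theta_{ki}$ are both opposite to the sign of $\hat m(x_{ki})$, where zero is counted as positive. Then the error at $x_{ki}$ is at least $\tau h^\beta\{b(0)+\xi(0)\}=\tau rh^\beta$.

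Given $T$ and the randomization, these events are independent across good $k$, and each has probability at least $(1+e^2)^{-2}$. The probability that none occurs is at most

$$
\mathbb E\big[\{1-(1+e^2)^{-2}\}^N\big]\to0.
$$

This bound does not depend on the estimator. For $A<C^*$, choose $x_0$ and $\tau$ with $\tau r>A$. ∎

## Appendix B. Proofs for technical lemmas

### B.1. Proof for Lemma 1

Expand $N_J(Q)^k$ into sums over $i$ distinct observations, $1\le i\le k$. By Assumption 1, any $i$ distinct observations all fall in $Q$ with probability at most $Ch^{ip+q}$, whether or not they share a cluster. Hence

$$
\mathbb EN_J(Q)^k\le C\sum_{i=1}^kn_J^ih^{ip+q}\le Cn_Jh^d.\qquad∎
$$

### B.2. Proof for Lemma 2

Let $\bar N_g\ge1$ be the largest value of $N_g(Q)$ over cubes of side $h$. Each such cube lies in one of $O(h^{-d})$ fixed cubes of side $2h$, so Lemma 1 gives $\sum_g\mathbb E\bar N_g^s\le Cn$.

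Consider functions $T_g(\iota)$ of $\mathbf X_g$, indexed by polynomially many $\iota$, such that

$$
0\le T_g(\iota)\le C\bar N_g^2,\qquad \sum_g\mathbb ET_g(\iota)\le Cnh^d.
$$

With $\tau_n=n^{2/s}\log n$, the moment bound gives

$$
\mathbb P\big(\max_g\bar N_g^2>\tau_n\big)\to0,\qquad \sum_g\mathbb E\big[\bar N_g^2\mathbf 1\{\bar N_g^2>\tau_n\}\big]\le C\tau_n.
$$

The truncated variables $T_g(\iota)\mathbf 1\{\bar N_g^2\le\tau_n\}$ are independent and bounded by $C\tau_n$. Their variances sum to at most $C\tau_nnh^d$. Bernstein's inequality, a union bound and Assumption 2 give

$$
\max_\iota\Big|\sum_g\{T_g(\iota)-\mathbb ET_g(\iota)\}\Big|=O_P\Big(\sqrt{\tau_nnh^d\log n}+\tau_n\log n\Big)=O_P(n^{-c}\,nh^d).\tag{16}
$$

For (a), apply (16) to $N_g(\mathcal U_i\times\mathcal Z_k)$, using the partition of side $h'$ from Section 4. Each expected cell count is at least $c\,nh^d(\log n)^{-d}$, so the counts equal their expectations times $1+o_P(1)$, uniformly. The function $\phi((\cdot-x)/h)$ oscillates by $o(1)$ on each cell, and its support meets cells of total volume $O(h^d)$. Uniform continuity of $f$ now gives (a).

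For (b), use the same argument with $T_g=w_g\mathbf 1\{Z_g\in\mathcal Z_k\}$ and $Wh^q\asymp nh^d$.

For (c), take $T_g=N_g(Q)^2/n_g$, with $Q$ in a fixed covering by cubes of side $h$. Since $G\asymp W\asymp nh^p$, Lemma 1 gives $\sum_g\mathbb ET_g\le CGh^d=O(h^p\cdot nh^d)$. Apply (16), and cover any cube of side $Ch$ by a bounded number of these cubes.

For (d), let $T_g$ count the elements of $\mathcal P_{kii'}$ from cluster $g$. We have

$$
c\,nh^{-p}\le n^2/G-n\le\sum_gn_g(n_g-1)\le Cnh^{-p}.
$$

Since $f_2$ is bounded above and away from zero, $\mathbb E|\mathcal P_{kii'}|\asymp nh^d(\log n)^{-d-p}$. The claim follows from (16). ∎

### B.3. Proof for Lemma 3

The covariance formulas imply the following for large $n$, with a function $\epsilon(\eta)\to0$ as $\eta\to0$:

- If $|x-x'|_\infty\le\eta h$, then $\mathbb A(x)-\mathbb A(x')$ has variance at most $\epsilon(\eta)$.
- If $|u-u'|_\infty\le2\eta$ and $|z-z'|_\infty\le2\eta h$, then $\mathbb B(x)-\mathbb B(x')$ has variance at most $\epsilon(\eta)$.

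By (8), making such replacements throughout $\mathcal G$ changes the maximum by at most $C\sqrt{\epsilon(\eta)L}$, with probability tending to one. Write $\tilde{\mathbb A}$ and $\tilde{\mathbb B}$ for the standardized fields, using independent standard normal variables where a variance is zero.

**Upper bound.** Round $x\in\mathcal G$ to a point $x'$ in a net of mesh $\eta h$, which has $O(h^{-d})$ points. Round $x'$ to a point $x''$ in a net of mesh $\eta$ in $u$ and $\eta h$ in $z$, which has $O(h^{-q})$ points.

Fix $\delta>0$. Union bounds for $\chi_1^2$ and $\chi_2^2$ variables show that, with probability tending to one, every $x'$ satisfies

$$
\tilde{\mathbb B}(x'')^2\le2(1+\delta)qL,\qquad \tilde{\mathbb A}(x')^2+\tilde{\mathbb B}(x'')^2\le2(1+\delta)dL.
$$

By (3), it follows that

$$
|\mathbb A(x')+\mathbb B(x'')|\le\sqrt{2(1+\delta)L}\ \Gamma\big(\operatorname{Var}\mathbb A(x'),\operatorname{Var}\mathbb B(x'')\big).
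$$

Let $n\to\infty$, and then let $\eta,\delta\to0$.

**Lower bound.** Let $x_0$ attain $\Gamma^*$, and take a subrectangle containing it with positive side lengths at most $\eta$. Write its points in $\mathcal L_\Delta$ as $(u_i,z_k)$. Replace $\mathbb B(u_i,z_k)$ by $\mathbb B(u_1,z_k)$. Since $\Delta>\Delta_0$, the variables $\tilde{\mathbb A}(u_i,z_k)$ and $\tilde{\mathbb B}(u_1,z_k)$ are all independent.

Fix $t\in[0,q)$ and a small $\delta>0$. The number of $k$ with $\tilde{\mathbb B}(u_1,z_k)\ge\sqrt{2tL}$ is binomial with mean $e^{(q-t+o(1))L}\to\infty$. With probability tending to one, these $k$ account for at least $e^{(d-t-\delta/2)L}$ lattice points.

Conditionally on $\tilde{\mathbb B}$, one of those points has $\tilde{\mathbb A}\ge\sqrt{2(d-t-\delta)L}$ with probability tending to one. Let $n\to\infty$, then let $\eta,\delta\to0$, and take the supremum over $t<q$. By (3), the resulting lower bound is $\Gamma^*$. ∎
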